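# The Value of a Virtual Client: Round Complexity of Span Methods for Strongly Convex Federated Learning with Server Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—A federated server that holds $n$ samples from the users' distribution usually turns them into one empirical loss, which serves as a virtual client, a third operator, or a preconditioner. We determine how much communication this saves, in the worst case, for smooth strongly convex losses with condition number $\kappa$. Suppose the samples are divided among $k$ virtual clients, and every node may make unlimited gradient and proximal calls to its own losses. For span methods, the best dimension-free relative error $\mathcal E$ after $R$ rounds satisfies
$$\log(1/\mathcal E)=\Theta\big(k\log n+R/\sqrt\kappa\big),$$
provided $\kappa\ge10$, $R\ge k$ and $n\ge(10\kappa k)^2$. Each virtual client thus supplies $\Theta(\log n)$ bits of accuracy once, and further bits cost as many rounds as without server data. The lower bound extends to arbitrary randomized algorithms with boundedly many bounded queries, if oracle answers may carry arbitrarily small adversarial errors. For span methods with one virtual client, it holds in polynomial dimension. At a polynomially small target error, the same dataset then requires $\Omega(\sqrt\kappa)$ rounds as one virtual client and $O(1)$ rounds as a constant number of them.

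## I. Introduction

In federated learning (FL), users minimize the average of their losses by exchanging vectors with a server. The main cost is the number of communication rounds. For smooth strongly convex losses, accelerated gradient descent reaches relative error $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ rounds. If the users' losses are unrelated, local computation does not improve this order for span methods [11].

Kant et al. [1] observe that an edge server often has a dataset of its own, with empirical loss $h$. One can add $h$ to FedADMM [2] as a virtual client, or treat it as a third operator, as their FedTOP-ADMM does. Their experiments favor the second choice by up to 33% in rounds. Their analysis gives no rate, so it leaves open how many rounds server data can save and whether a virtual client necessarily wastes them.

### A. Motivation for Dividing the Server's Dataset

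Both choices in [1] see the server's data only through $h$. Statistical preconditioning [3]–[6] does the same. For quadratic losses in dimension $d$, this works well: once $n\gtrsim\kappa\log d$, preconditioning with $h$ needs only $O(\log(1/\varepsilon))$ rounds [5].

We show that no span method extends this gain to general smooth losses, even in polynomial dimension. A method that uses $h$ acquires iterates that depend on the sample. These iterates can lead it into directions in which the users' losses are curved and $h$ is uninformative. A separately accessible part of the sample postpones the difficulty, and we determine by how much.

### B. Contributions

All results concern $L$-smooth, $\mu$-strongly convex losses and independent server samples. Users are accessed through their average losses.

- **A lower bound for $k$ virtual clients.** On one instance, every span method has relative error at least $(\kappa n)^{-O(k)}e^{-O(R/\sqrt\kappa)}$, with probability at least $0.9$ (Theorem 1). Local computation is unlimited. The dimension is exponential in $n$.
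- **Polynomial dimension for one virtual client.** For $k=1$, dimension $O((R+1)\kappa^2n^2)$ suffices (Theorem 2).
- **Arbitrary algorithms.** In sufficiently high dimension, the span restriction can be replaced by bounded queries and any positive oracle tolerance (Theorem 3).
- **Tightness.** Using each virtual client once matches both exponents up to constants when $n\ge(10\kappa k)^2$ and $R\ge k$ (Theorem 4 and Corollary 1).

The lower bounds are the new part. The upper bound combines known ideas.

## II. State of the Art

### A. Related Works on Learning with Server Data

DANE [3], DiSCO [4], SPAG [5] and accelerated extragradient sliding [6] exploit closeness of the Hessian of $h$ to that of the global loss. Recent work on limited participation also assumes such closeness [7]. For nonquadratic losses, it is derived from sampling under additional conditions, such as Lipschitz Hessians together with low dimension or a linear prediction model [4], [5].

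Access to individual samples avoids those conditions. Distributed variance reduction [8], [9] uses fresh samples in each stage. Jin et al. [10] show that samples can be reused: up to logarithmic factors, $n$ samples and $1+\sqrt{\kappa/n}$ full gradients suffice. Our results show that span methods cannot obtain this gain from $h$ alone.

### B. Related Works on Lower Bounds

Arjevani and Shamir [11] prove lower bounds under deterministic Hessian similarity. Lee et al. [9] obtain the order $\sqrt{\kappa/n}$ for randomly partitioned data. These bounds weaken as the server's loss becomes a better statistical approximation. In ours, the cost per additional bit remains $\sqrt\kappa$ for every $n$.

The closest result in spirit is by Amir et al. [16], who separate full-batch from stochastic gradient access. They study generalization for nonsmooth losses, bound the number of calls to the empirical loss, and provide no population gradients. Here calls to the empirical loss are free, and population gradients are counted.

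Our construction borrows several ideas:

- the chain of Nesterov [12], divided between two users as in [11], [13];
- directions missed by an entire sample [14], and their nearly orthogonal version [15];
- iterates that encode the training set [17].

The new ingredient is Lemma 2. It constructs one nearly quadratic function that satisfies an exact conservation law for every possible sample and every grouping of it.

### C. Notation and Paper Organization

Norms are Euclidean or spectral, and $[N]=\{1,\dots,N\}$. The letter $C$ denotes absolute constants that may change from line to line.

Section III defines the model, Section IV states the results, and Section V concludes. Appendix A contains the main lemmas. Appendices B–E prove the theorems.

## III. Introduction to the Virtual-Client Model

### A. Problem Formulation

User $m$ has a finite dataset $\mathcal D_m$, and $f_m$ is the average of $\ell(\cdot;\xi)$ over $\xi\in\mathcal D_m$. Put $F=\sum_m\alpha_mf_m$, where the nonnegative weights $\alpha_m$ sum to one.

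**Assumption 1.** Every $\ell(\cdot;\xi):\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We write $\kappa=L/\mu$.

**Assumption 2.** The server holds $n$ independent draws from $\sum_m\alpha_m\mathrm{Unif}(\mathcal D_m)$. Their indices are divided in advance into $k\le n$ nonempty groups.

The average loss $h_b$ of group $b$ is a *virtual client*. The average over all $n$ samples is $h$. Following [1], the objective is
$$\Phi=F+g+\beta h,\qquad \Delta(w)=\Phi(w)-\min\Phi, \tag{1}$$
where $g$ is proper, closed and convex. When $\beta=0$, the server's data only assist in solving the users' problem.

### B. Admissible Algorithms

An *oracle call* to a function $f$ returns either $(f(v),\nabla f(v))$ or
$$\arg\min_w\ f(w)-\langle v,w\rangle+\tfrac\lambda2\|w\|^2,\qquad\lambda\ge0. \tag{2}$$
The second form includes exact proximal steps and preconditioned steps.

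In one round, the server sends messages to the users, user $m$ makes adaptive calls to $f_m$, and the users reply. Before, between and after rounds, the server may call any convex combination of $h_1,\dots,h_k$. Message sizes and numbers of calls are unrestricted.

**Definition 1 (Span method).** Every node starts with the zero vector. Each query vector, transmitted vector and output is a linear combination of vectors previously received by that node from an oracle or another node. The coefficients are arbitrary.

With $g=0$ and zero initialization, this class contains FedADMM with a virtual client and FedTOP-ADMM, with the scalar matrices $Q_m$ used in the experiments of [1]. It also contains the server-preconditioned methods of [5], [6]. All have $k=1$. Gradients of individual user data points are not part of the model.

## IV. Federated Learning Using $k$ Virtual Clients

### A. Lower Bounds on Communication

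**Theorem 1 (Span methods).** There is an absolute constant $C_0$ with the following property. For all $\kappa\ge10$, $1\le k\le n$ and $R\ge0$, there is a two-user instance satisfying Assumption 1, with $g=0$, such that the following holds with probability at least $0.9$ over the server's sample. For every $\beta\in[0,1]$, the output $\hat w$ of every $R$-round span method satisfies
$$\Delta(\hat w)\ \ge\ (\kappa n)^{-C_0k}\,e^{-108R/\sqrt\kappa}\,\Delta(0)>0. \tag{3}$$

*Proof:* See Appendix B.

**Theorem 2 (Polynomial dimension).** For $k=1$, Theorem 1 holds in dimension $O((R+1)\kappa^2n^2)$.

*Proof:* See Appendix C.

**Theorem 3 (Arbitrary algorithms).** Fix the parameters of Theorem 1, a weight $\beta\in[0,1]$, and any $Q,B,\eta>0$. For all sufficiently large $d$, the following holds. Consider any randomized $R$-round algorithm that makes at most $Q$ calls, with query vectors and output of norm at most $B$. There are an instance in $\mathbb R^d$ and an oracle, whose answers are within $\eta$ of the exact ones, for which (3) holds with probability at least $0.9$.

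*Proof:* See Appendix D.

The proofs construct a sample-dependent direction $z$ along which the solution is a Nesterov chain of small amplitude. Every second link of this chain is absent from all the $h_b$, so crossing it requires a round. The virtual clients can reveal approximations to distant parts of the solution. The main difficulty is to ensure that querying the users at these approximations reveals nothing about the missing component.

### B. A Communication-Efficient Algorithm

**Algorithm 1 (One use of each virtual client).** Choose $w^{(0)}\in\operatorname{dom}g$. For $b=1,\dots,k$:

1. The server broadcasts $w^{(b-1)}$ and aggregates $\nabla F(w^{(b-1)})$.
2. The server computes
$$w^{(b)}=\arg\min_w\ h_b(w)+g(w)+\big\langle\nabla F(w^{(b-1)})-\nabla h_b(w^{(b-1)}),w\big\rangle .$$

This is the DANE step [3] with a fresh group in every round, in the spirit of [9].

**Theorem 4 (Convergence of Algorithm 1).** Let Assumptions 1 and 2 hold, let $\beta=0$, and suppose every group has at least $s\ge8\kappa$ samples. In every dimension,
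$$\mathbb E\,\Delta(w^{(b)})\le(5\kappa/s)^b\,\Delta(w^{(0)}),\qquad b\le k.$$

*Proof:* See Appendix E.

Let $\mathcal E(R)$ be the minimax value of $\mathbb E\Delta(\hat w)/\Delta(0)$. The infimum is over groupings and $R$-round span methods. The supremum is over instances of all dimensions with $g=0$ and $\beta=0$.

**Corollary 1 (Minimax rate).** If $\kappa\ge10$, $n\ge(10\kappa k)^2$ and $R\ge k$, then
$$0.9\,n^{-2C_0k}e^{-108R/\sqrt\kappa}\ \le\ \mathcal E(R)\ \le\ 2\,n^{-k/2}e^{-(R-k)/\sqrt\kappa}.$$
In particular, $\log(1/\mathcal E(R))=\Theta(k\log n+R/\sqrt\kappa)$.

*Proof:* The lower bound follows from (3) and $\kappa\le n$. For the upper bound, take $s=\lfloor n/k\rfloor\ge n/(2k)$, so that $s\ge8\kappa$ and $5\kappa/s\le n^{-1/2}$. Run Algorithm 1 and then $R-k$ steps of Nesterov's method. These steps multiply the gap by at most $2e^{-(R-k)/\sqrt\kappa}$ [12]. ∎

### C. Comparison Between One and Several Virtual Clients

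Table I restates these results in terms of rounds.

**TABLE I.** Worst-case rounds of span methods for expected relative error $\varepsilon$, with $\kappa\ge10$ and $n\ge(10\kappa k)^2$.

| Target error | Rounds |
|---|---|
| $n^{-k/2}\le\varepsilon<1$ | at most $\lceil2\log(1/\varepsilon)/\log n\rceil$ |
| $\varepsilon\le n^{-4C_0k}$ | $\Theta(\sqrt\kappa\log(1/\varepsilon))$, as without server data |

For example, let $\kappa$ be a large integer, $n=\kappa^4$ and $\varepsilon=n^{-4C_0}$. One virtual client needs $\Omega(\sqrt\kappa\log\kappa)$ rounds, in dimension polynomial in $\kappa$. The same samples divided into $\lceil8C_0\rceil$ groups need at most $\lceil8C_0\rceil$ rounds.

**Remark 1.** This gives a worst-case form of the observation in [1] that one virtual client uses server data inefficiently. Treating $h$ as a third operator has the same limitation. Constant-factor gains such as those reported in [1] remain possible.

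**Remark 2.** The steps of Algorithm 1 are Lipschitz in their inputs, with dimension-free constants. The separation therefore persists under the small oracle errors of Theorem 3.

## V. Conclusions

For span methods and general smooth strongly convex losses, $k$ virtual clients improve the worst-case error by at most a factor $(\kappa n)^{O(k)}$, up to the constant in the convergence exponent. With a sufficiently large sample, an improvement of $n^{\Omega(k)}$ is attainable. A server seeking high accuracy should therefore keep parts of its dataset separately accessible.

Three questions remain. We have not proved the bound for arbitrary algorithms with exact oracles. We have not obtained polynomial dimension for $k\ge2$. Finally, our hard losses do not have Lipschitz Hessians, so the results do not restrict methods that rely on that additional regularity.

## Appendix A: Some Useful Definitions and Lemmas

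Set
$$N=\lceil(48\kappa n)^2\rceil,\qquad A=C_1\kappa k^8n^{5/2},$$
where $C_1$ is a sufficiently large absolute constant.

**Definition 2 (Patterns).** A *pattern* $\pi$ is a collection of at most $k$ disjoint nonempty subsets of $[N]$, called blocks, whose union $\bar\pi$ has at most $n$ elements. The number of blocks is $|\pi|$, and the empty pattern is allowed. Write $\rho\le\pi$ if every block of $\rho$ is a union of blocks of $\pi$.

A *predecessor* of $\pi$ is obtained by deleting one block or merging two. There are at most $k^2$ predecessors. Every $\rho<\pi$ is reached in $|\pi|-|\rho|\ge1$ such steps.

**Definition 3 (Pattern subspaces).** Let $Y$ be the Euclidean space with orthonormal basis $e_\rho$ and $e_{\rho,i}$, where $\rho$ is a pattern and $i\in[N]\setminus\bar\rho$. Call the corresponding coordinates $c_\rho$ and $a_{\rho,i}$, and put $a_{\rho,i}=0$ for $i\in\bar\rho$. The subspace $E_\pi$ consists of vectors for which:

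- $c_\rho=0$ and $a_\rho=0$ unless $\rho\le\pi$;
- each $a_\rho$ is constant on every block of $\pi$ and vanishes outside $\bar\pi$.

Thus $E_\rho\subseteq E_\pi$ when $\rho\le\pi$, and $E_\varnothing=\mathbb Re_\varnothing$. Let $\Theta$ be the orthogonal projection onto the $a$-coordinates. Define
$$\Lambda(y)=\sum_\rho A^{|\rho|}\Big(c_\rho-\sum_ia_{\rho,i}\Big).$$
On $E_\pi$, this functional equals $\langle z_\pi,\cdot\rangle$, where
$$z_\pi=\sum_{\rho\le\pi}A^{|\rho|}\Big(e_\rho-\sum_{i\in\bar\pi\setminus\bar\rho}e_{\rho,i}\Big)=:A^{|\pi|}(e_\pi+d_\pi).$$
Here $d_\pi\in E_\pi$ is orthogonal to $e_\pi$. Counting predecessors gives
$$\|d_\pi\|^2\le(n+1)\sum_{j\ge1}(k/A)^{2j}\le\delta^2,\qquad\delta:=2k\sqrt n/A\le1. \tag{4}$$
In particular, $\|z_\pi\|\le2A^k$.

**Lemma 1 (Angles).** Any two patterns $\pi,\sigma$ have a greatest lower bound $\pi\wedge\sigma$. For every $x\in Y$,
$$\operatorname{dist}(x,E_{\pi\wedge\sigma})\le3k\sqrt n\,\big(\operatorname{dist}(x,E_\pi)+\operatorname{dist}(x,E_\sigma)\big).$$

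*Proof:* The *classes* of $\pi$ are its blocks and its zero class $[N]\setminus\bar\pi$. Join two classes of $\pi$ if some class of $\sigma$ meets both. Let $\pi\wedge\sigma$ consist of the unions of the connected components, omitting the component of the zero class.

The zero classes of $\pi$ and $\sigma$ intersect because $N>2n$. Hence each retained union is a union of blocks of both patterns. Conversely, a union of blocks of both patterns is closed under adjacency. This proves that $\pi\wedge\sigma$ is the greatest lower bound.

Let $y\in E_\pi$ and $y'\in E_\sigma$ be the projections of $x$, and consider the coordinates indexed by one pattern $\rho$. If $\rho\not\le\pi\wedge\sigma$, these coordinates vanish in $y$ or in $y'$. Erasing them from $y$ therefore costs at most their distance from those of $y'$.

If $\rho\le\pi\wedge\sigma$, put $t=\|a_\rho-a'_\rho\|$. The values of $a_\rho$ on adjacent classes differ by at most $2t$, and there are at most $k+1$ classes. On each component, replace $a_\rho$ by one of its values there, choosing zero on the omitted component. This changes at most $n$ entries, each by at most $2kt$, and keeps $a_\rho$ zero on $\bar\rho$.

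Summing squares over $\rho$ gives $\operatorname{dist}(y,E_{\pi\wedge\sigma})\le2k\sqrt n\|y-y'\|$. The triangle inequality completes the proof. ∎

**Lemma 2 (Conservation law).** There is $G\in C^1(Y)$ such that $\nabla G-\Theta$ is $\frac1{16\kappa n}$-Lipschitz and
$$\nabla G(E_\pi)\subseteq E_\pi\cap\ker\Lambda\qquad\text{for every pattern }\pi. \tag{5}$$

*Proof:* We construct $G_0,\dots,G_k\in C^1(Y)$ with the following properties.

- **(a)** $\nabla G_j(E_\sigma)\subseteq E_\sigma$ for every $\sigma$.
- **(b)** $\Lambda(\nabla G_j(y))=0$ if $y\in E_\sigma$ and $|\sigma|\le j$.
- **(c)** $G_j$ does not depend on $c_\rho$ when $|\rho|>j$.
- **(d)** Outside a finite union of proper subspaces, $G_j$ is smooth and $\|\nabla^2G_j-\Theta\|\le j/(16\kappa nk)$.

By integration along generic segments and continuity, (d) gives the same Lipschitz bound for $\nabla G_j-\Theta$. In particular, $\nabla G_j$ is $2$-Lipschitz, and $G=G_k$ proves the lemma.

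The function $G_0(y)=\frac12\|\Theta y\|^2$ has all four properties. Suppose $G_j$ is given. Let $P$ be the projection that erases the coordinates $c_\rho$ with $|\rho|>j+1$. It preserves every $E_\sigma$. Below, $\pi$ ranges over patterns with $j+1$ blocks.

*Step 1: A correction for each pattern.* Define
$$S_\pi y=y-c_\pi d_\pi,\qquad D_\pi=G_j\circ S_\pi-G_j,\qquad r_\pi(y)=\min_{\rho<\pi}\operatorname{dist}(Py,E_\rho).$$
For $\rho<\pi$, the coordinate $c_\pi$ vanishes on $E_\rho$. Hence $|c_\pi|\le r_\pi(y)$, and $\langle d_\pi,\cdot\rangle=A^{-j-1}\Lambda$ on $E_\rho$.

By (a) and (b), the function $\langle d_\pi,\nabla G_j(\cdot)\rangle$ vanishes on each such $E_\rho$. It is $2\delta$-Lipschitz and, by (c), depends only on $Py$. Therefore
$$|\langle d_\pi,\nabla G_j(y-tc_\pi d_\pi)\rangle|\le4\delta r_\pi(y),\qquad0\le t\le1.$$
Since
$$\nabla D_\pi(y)=\nabla G_j(S_\pi y)-\nabla G_j(y)-\langle d_\pi,\nabla G_j(S_\pi y)\rangle e_\pi, \tag{6}$$
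we obtain
$$|D_\pi|\le4\delta r_\pi^2,\qquad\|\nabla D_\pi\|\le6\delta r_\pi. \tag{7}$$

*Step 2: Disjoint cutoffs.* Let $\gamma=1/(6k\sqrt n)$. Fix a smooth $\omega:[0,\infty)\to[0,1]$ that equals one on $[0,\frac12]$, is positive on $[0,1)$, and vanishes on $[1,\infty)$. Where $r_\pi>0$, put
$$\chi_\pi(y)=\prod_{\rho\text{ predecessor of }\pi}\omega\left(\frac{\operatorname{dist}^2(Py,E_\pi)}{\gamma^2\operatorname{dist}^2(Py,E_\rho)}\right).$$
Each factor has gradient at most $C/(\gamma r_\pi)$ and Hessian at most $C/(\gamma r_\pi)^2$ in norm. Thus
$$\|\nabla\chi_\pi\|\le\frac{Ck^2}{\gamma r_\pi},\qquad\|\nabla^2\chi_\pi\|\le\frac{Ck^4}{\gamma^2r_\pi^2}. \tag{8}$$
By (7) and (8), $\chi_\pi D_\pi$ extends to a $C^1$ function whose value and gradient vanish where $r_\pi=0$.

If $\chi_\pi(y)>0$, then $\operatorname{dist}(Py,E_\pi)<\gamma r_\pi(y)$. If this held for two different patterns $\pi,\pi'$, Lemma 1 would give
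$$\max(r_\pi,r_{\pi'})\le\operatorname{dist}(Py,E_{\pi\wedge\pi'})<\tfrac12(r_\pi+r_{\pi'}),$$
which is impossible. So at most one cutoff is positive at any point. Define
$$G_{j+1}=G_j+\sum_\pi\chi_\pi D_\pi.$$
Property (c) is immediate.

*Step 3: Property (a).* Let $y\in E_\sigma$, and consider a term with $r_\pi(y)>0$.

If $\pi\not\le\sigma$, then $\pi\wedge\sigma<\pi$. Lemma 1 gives $\operatorname{dist}(Py,E_\pi)\ge2\gamma r_\pi(y)$, so the term vanishes near $y$.

If $\pi\le\sigma$, then $e_\pi$ and $S_\pi y$ lie in $E_\sigma$, and so does (6). The vector $\nabla\chi_\pi(y)$ is a combination of $Py$ and its projections onto subspaces $E_\rho$ with $\rho\le\pi$. It also lies in $E_\sigma$.

*Step 4: Property (b).* If $|\sigma|\le j$, Step 3 shows that every correction has zero gradient on $E_\sigma$. This also handles $y\in E_\pi$ with $r_\pi(y)=0$.

If $y\in E_\pi$ and $r_\pi(y)>0$, then $G_{j+1}=G_j\circ S_\pi$ near $y$. Put $v=\nabla G_j(S_\pi y)$. By (a) and (c), $v\in E_\pi$ and $\langle v,e_\pi\rangle=0$. Consequently,
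$$\Lambda(\nabla G_{j+1}(y))=\Lambda(v)-\langle d_\pi,v\rangle\Lambda(e_\pi)=A^{j+1}\langle d_\pi,v\rangle-A^{j+1}\langle d_\pi,v\rangle=0.$$

*Step 5: Property (d).* Each $S_\pi$ is invertible, so the exceptional set remains a finite union of proper subspaces. Outside it, a cutoff that vanishes also has vanishing derivatives. Where $\chi_\pi>0$, the Hessian of $G_{j+1}$ is
$$(1-\chi_\pi)\nabla^2G_j(y)+\chi_\pi S_\pi^{\mathsf T}\nabla^2G_j(S_\pi y)S_\pi,$$
plus terms of norm at most
$$2\|\nabla\chi_\pi\|\,\|\nabla D_\pi\|+|D_\pi|\,\|\nabla^2\chi_\pi\|\le C\delta k^4/\gamma^2.$$
As $\|S_\pi-I\|\le\delta$, conjugation by $S_\pi$ changes $\nabla^2G_j$ by at most $6\delta$. The bound in (d) therefore increases by at most $Ck^7n^{3/2}/A$. This is at most $1/(16\kappa nk)$ when $C_1$ is large enough. ∎

## Appendix B: Proof of Theorem 1

*Step 1: The instance.* For $i\in[N]$, define on $Y$
$$\psi_i(y)=\frac12\sum_{\rho:\,i\notin\bar\rho}(c_\rho+a_{\rho,i})^2,\qquad\bar\psi=\frac1N\sum_{i=1}^N\psi_i.$$
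Each $\psi_i$ is convex and $2$-smooth. Looking at each $\rho$ separately gives
$$\|\nabla^2\bar\psi-(I-\Theta)\|\le\frac nN+\frac1{\sqrt N}\le\frac1{16\kappa n}.$$
Let $p=1/(20n)$ and
$$\psi_0=(20n-1)\big(\tfrac12\|\cdot\|^2-G-\bar\psi\big).$$
By Lemma 2, $\nabla\psi_0$ is $\mu/2$-Lipschitz, where $\mu=5/\kappa$.

Let $T=2R+2$. The model is $w=(w_1,\dots,w_T)\in Y^T$, and we fix $w_0=e_\varnothing$. The losses of user 1 are
$$\ell_i(w)=\mu\|w\|^2+\sum_{j\text{ odd},\ j<T}\psi_i(w_j-w_{j+1}),\qquad i=0,\dots,N.$$
Loss $\ell_0$ has frequency $p$ in $\mathcal D_1$, and each other loss has frequency $(1-p)/N$. User 2 has the single loss
$$f_2(w)=\mu\|w\|^2+\frac12\sum_{j\text{ even},\ 0\le j<T}\|w_j-w_{j+1}\|^2.$$
Take $\alpha_1=\alpha_2=\frac12$.

The links within each loss involve disjoint pairs of blocks. Hence all losses are $\mu$-strongly convex and $5$-smooth, as required. The average link function of user 1 is
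$$(1-p)\bar\psi+p\psi_0=(1-p)\Psi,\qquad\Psi=\tfrac12\|\cdot\|^2-G.$$

*Step 2: Two identities.* With probability at least $1-np/2-n^2/N\ge0.97$, the server draws neither $\ell_0$ nor any $\ell_i$ twice. Condition on this event. The nonempty sets of user-1 indices in the $k$ groups then form a pattern $\sigma$.

By (5),
$$\nabla\Psi(y)\in E_\sigma,\qquad\Lambda(\nabla\Psi(y))=\Lambda(y)\qquad(y\in E_\sigma). \tag{9}$$
For every block $I$ of $\sigma$, we also have
$$\sum_{i\in I}\nabla\psi_i(y)\in E_\sigma\cap\ker\Lambda\qquad(y\in E_\sigma). \tag{10}$$
Indeed, $\nabla\psi_i(y)=\sum_{\rho:\,i\notin\bar\rho}(c_\rho+a_{\rho,i})(e_\rho+e_{\rho,i})$, and $\Lambda(e_\rho+e_{\rho,i})=0$. Only patterns $\rho\le\sigma$ contribute. For each of them, $I$ is contained in or disjoint from $\bar\rho$, and the coefficient is constant over $I$.

*Step 3: Progress per round.* Define
$$W_j=\{w\in E_\sigma^T:\ \Lambda(w_l)=0\text{ for all }l>j\}.$$
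For even $j$, user 1 has no link between blocks $j$ and $j+1$, so (9) gives $\nabla f_1(W_j)\subseteq W_j$. For odd $j$, the same reasoning gives $\nabla f_2(W_j)\subseteq W_j$. Together with (10), it also gives $\nabla h_b(W_j)\subseteq W_j$ for odd $j$ and every $b$.

If $\nabla f(W)\subseteq W$ and $v\in W$, the minimizer of (2) over $W$ has zero gradient in the whole space. Thus both kinds of oracle call preserve $W$.

Order the calls into phases. Phase $1$ contains the server's initial calls. Phase $2r$ contains user 1's calls in round $r$. Phase $2r+1$ contains user 2's calls in that round and the server's subsequent calls. By induction, every vector available in phase $j$ lies in $W_j$. In particular, $\hat w\in W_{T-1}$.

*Step 4: Distance to the solution.* Since $\nabla\Phi$ preserves $E_\sigma^T$, the minimizer $w^\star$ lies in that subspace. Put $\zeta_j=\Lambda(w_j^\star)$, so $\zeta_0=1$. Applying $\Lambda$ to each block of $\nabla\Phi(w^\star)=0$, and using (9) and (10), gives
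$$b_{j-1}(\zeta_{j-1}-\zeta_j)=\nu\zeta_j+b_j(\zeta_j-\zeta_{j+1}),\qquad1\le j\le T,$$
with the last term omitted for $j=T$. Here $\nu=2\mu(1+\beta)\le20/\kappa$. For odd $j$, $b_j=(1-p)/2$. For even $j$, $b_j\in[\frac12,\frac32]$.

Eliminating variables from the right yields
$$\zeta_j=\frac{\zeta_{j-1}}{1+q_j/b_{j-1}},\qquad q_T=\nu,\qquad q_j=\nu+\frac{b_jq_{j+1}}{b_j+q_{j+1}}.$$
Since $b_j\le2$, backward induction gives $q_j\le\nu+\sqrt{2\nu}\le2\sqrt{2\nu}$. Since $b_j\ge0.475$, we get $\zeta_T\ge e^{-27T/\sqrt\kappa}$. Hence
$$\operatorname{dist}(w^\star,W_{T-1})\ge\frac{\zeta_T}{\|z_\sigma\|}\ge\frac{e^{-27T/\sqrt\kappa}}{2A^k}. \tag{11}$$

Finally, $\|\nabla\Phi(0)\|=b_0\in[\frac12,\frac32]$, so $0<\Delta(0)\le9/(8\mu)$. Strong convexity and (11) give
$$\frac{\Delta(\hat w)}{\Delta(0)}\ge\kappa^{-2}A^{-2k}e^{-108(R+1)/\sqrt\kappa}.$$
As $A\le C_1\kappa n^{11}$ and $\kappa n\ge10$, this proves (3). We choose $C_0$ large enough to leave a spare factor of four. ∎

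## Appendix C: Proof of Theorem 2

For $k=1$, a nonempty pattern is a set $I\subseteq[N]$ with $|I|\le n$. Choose unit vectors $v_I\in\mathbb R^D$ such that
$$\langle v_I,v_{I'}\rangle^2\le\frac1{2\kappa}\qquad(I\ne I').$$
Random sign vectors, Hoeffding's inequality and a union bound show that $D=O(\kappa n\log N)$ suffices.

Replace $Y$ by $\mathbb R\times\mathbb R^N\times\mathbb R^D$, with coordinates $(c,a,x)$. Put
$$e_\varnothing=(1,0,0),\qquad e_I=(0,0,v_I),\qquad z_I=(1,-\mathbf 1_I,Av_I),$$
and $E_I=\operatorname{span}\{e_\varnothing,(0,\mathbf 1_I,0),e_I\}$. On $E_I$, use $\Lambda=\langle z_I,\cdot\rangle$. These functionals agree on $E_\varnothing$.

Lemma 1 remains valid, because $|t|\le2\|tv_I-t'v_{I'}\|$ for $I\ne I'$. The single induction step in Lemma 2 also remains valid, with $c_I=\langle v_I,x\rangle$ and $P$ the identity. It uses orthogonality only within each $E_I$, and $G_0=\frac12\|a\|^2$ does not depend on $x$. This supplies $G$.

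It remains to replace the quadratics $\psi_i$. Set $\theta=2/(\kappa+1)$, and define $t_I\in[1,2]$ by
$$\Big(\frac{2t_I}{1+t_I}-\theta\Big)\Big(1-\frac{|I|}N\Big)=1.$$
Let
$$u_i(x)=\max\Big\{\frac{\|x\|^2}\kappa,\ \max_{I\not\ni i}t_I\langle v_I,x\rangle^2\Big\},$$
$$\varphi_i(x)=\min_{x'}\{u_i(x')+\|x-x'\|^2\}-\frac\theta2\|x\|^2.$$
The minimum is a Moreau envelope, so it is convex and $2$-smooth.

On the line $\mathbb Rv_I$, the term $\|x\|^2/\kappa$ attains the maximum if $i\in I$. The term indexed by $I$ attains it otherwise. The respective minimizers are $x'=x/(1+1/\kappa)$ and $x'=x/(1+t_I)$. Thus, on this line,
$$\nabla\varphi_i(x)=0\quad(i\in I),\qquad\frac1N\sum_{i=1}^N\nabla\varphi_i(x)=x. \tag{12}$$

Now define
$$\psi_i=\tfrac12(c+a_i)^2+\varphi_i(x),\qquad\Psi=\tfrac12c^2+\tfrac12\|a\|^2+\frac1N\sum_i\varphi_i(x)-G,$$
and $\psi_0=(20n-1)(\Psi-\bar\psi)$. The functions $\varphi_i$ cancel in $\psi_0$, so $\nabla\psi_0$ is again $\mu/2$-Lipschitz. Each $\psi_i$ is $2$-smooth and becomes convex after adding $\frac\theta2\|\cdot\|^2$, where $\theta\le\mu/2$.

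By (12), identities (9) and (10) hold. Appendix B therefore applies in dimension $T(1+N+D)=O((R+1)\kappa^2n^2)$. ∎

## Appendix D: Proof of Theorem 3

We use a random embedding, as in [13]. Let $d_0$ be the dimension of the instance in Appendix B, and let $U:\mathbb R^{d_0}\to\mathbb R^d$ be a uniformly random isometry. Replace every loss $f$ by
$$f^U(w)=f(U^{\mathsf T}w)+\tfrac\mu2\|(I-UU^{\mathsf T})w\|^2.$$
Assumption 1 and $\Delta(0)$ are unchanged, and the minimizer is $Uw^\star$.

Condition on a sample satisfying the event in Step 2 of Appendix B, and on the algorithm's coins. In phase $j$, write $w=w'+w''$, where $w'$ is the projection onto $UW_j$. Answer each call using
$$\tilde f(w)=f(U^{\mathsf T}w')+\tfrac\mu2\|w''\|^2.$$
All answers through phase $j$ depend on $U$ only through its restriction to $W_j$. Conditional on that restriction, the rest of $U$ is uniformly distributed. Every query vector or output $v$ in that phase therefore satisfies
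$$\mathbb E\|U^{\mathsf T}v''\|^2\le\frac{B^2d_0}{d-d_0}.$$
Fix $t>0$. For large $d$, Markov's inequality and a union bound show that all these norms are at most $t$ with probability at least $0.95$.

The function called in phase $j$ satisfies $\nabla f(W_j)\subseteq W_j$, and $U^{\mathsf T}v''$ is orthogonal to $W_j$. On the preceding event, it follows that
$$\|\nabla f^U(v)-\nabla\tilde f(v)\|\le2Lt,\qquad|f^U(v)-\tilde f(v)|\le Lt^2.$$
For a call of type (2), the returned point has $w''=v''/(\mu+\lambda)$. The gradient of the exact subproblem there has norm at most $2Lt/\mu$. By strong convexity, the answer is within $2Lt/\mu^2$ of the exact one.

Choose $t$ so that these errors are at most $\eta$ and $t$ is at most half the right side of (11). If an answer would violate the tolerance, let the oracle answer exactly instead. This does not occur on the event just considered. On that event, the output satisfies
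$$\|\hat w-Uw^\star\|\ge\operatorname{dist}(w^\star,W_{T-1})-t,$$
which gives (3) using the spare factor of four.

The total probability is at least $0.97\cdot0.95>0.9$. Averaging over $U$ yields a fixed instance with the same guarantee. ∎

## Appendix E: Proof of Theorem 4

We apply the replace-one stability argument of [14] to one round. Condition on the previous iterate $w$, which is independent of the current group. We may take $s$ to be that group's size. Define
$$V_\xi(x)=\ell(x;\xi)-\ell(w^\star;\xi)-\langle\nabla\ell(w^\star;\xi),x-w^\star\rangle,\qquad V=\mathbb EV_\xi,$$
$$\Gamma(x)=g(x)-g(w^\star)+\langle\nabla F(w^\star),x-w^\star\rangle.$$
These functions are nonnegative, and $\Delta=V+\Gamma$. Smoothness gives
$$\|\nabla V_\xi\|^2\le2LV_\xi,\qquad V_\xi(x')\le2V_\xi(x)+L\|x-x'\|^2. \tag{13}$$
The vector $\tau_\xi=\nabla V(w)-\nabla V_\xi(w)$ has mean zero, and $\mathbb E\|\tau_\xi\|^2\le2L\Delta(w)$.

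With bars denoting group averages, the new iterate $x$ minimizes
$$\bar V(\cdot)+\Gamma(\cdot)+\langle\bar\tau,\cdot-w^\star\rangle.$$
This function is $\mu$-strongly convex and vanishes at $w^\star$. Hence $\bar V(x)+\Gamma(x)\le\|\bar\tau\|^2/(2\mu)$. Writing $a=\mathbb E\bar V(x)$, we obtain
$$a+\mathbb E\Gamma(x)\le\frac\kappa s\Delta(w). \tag{14}$$

Let $x'$ be the iterate obtained by replacing the first sample $\xi_1$ with an independent copy $\xi'$. Strong convexity gives
$$\mu s\|x-x'\|\le\|\nabla V_{\xi_1}(x)\|+\|\nabla V_{\xi'}(x)\|+\|\tau_{\xi_1}\|+\|\tau_{\xi'}\|.$$
Put $a'=\mathbb EV(x)$. By exchangeability, $a=\mathbb EV_{\xi_1}(x)$ and $a'=\mathbb EV_{\xi_1}(x')$. Thus (13) implies
$$a'\le2a+\frac{8\kappa^2}{s^2}\big(a+a'+2\Delta(w)\big).$$
For $s\ge8\kappa$, this yields $a'\le\frac{17}7a+\frac{16\kappa}{7s}\Delta(w)$. Combining it with (14),
$$\mathbb E\Delta(x)=a'+\mathbb E\Gamma(x)\le\frac{33\kappa}{7s}\Delta(w)\le\frac{5\kappa}s\Delta(w).$$
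Iterating over the groups completes the proof. ∎
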